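# A Cubic First-Order Lower Bound for Generalized Monotone Equilibrium Problems with Nonsmooth Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Bigi, Pappalardo and Passacantando extended gap function descent to nonsmooth equilibrium problems under two generalized monotonicity conditions. This paper shows that their problems are harder than the smooth ones. Let the bifunction be $L$-Lipschitz and let the feasible region have diameter at most $D$. In a dimension polynomial in $LD/\varepsilon$, any randomized method needs $\Omega((LD/\varepsilon)^3)$ evaluations of the bifunction and its generalized gradients, in the worst case, to reduce the gap to $\varepsilon$. The hard bifunctions satisfy both conditions and are continuously differentiable off the diagonal. For continuously differentiable data, $O((LD/\varepsilon)^2\log^3(LD/\varepsilon))$ evaluations suffice under either condition. For nonsmooth generalized c-monotone data, $O((LD/\varepsilon)^6)$ suffice. The exact nonsmooth exponent remains open.

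**Keywords** nonsmooth equilibrium problem · gap functions · generalized monotonicity · oracle complexity

**Mathematics Subject Classification** 90C33 · 90C60 · 49J52

## 1 Introduction

This paper studies how much first-order information is needed to solve a nonsmooth equilibrium problem in the format of [1]. The format covers convex minimization, saddle points and variational inequalities, among other models.

Descent methods based on gap functions were developed for continuously differentiable bifunctions under strict $\nabla$-monotonicity [2] or c-monotonicity [3] (see [4] for the relations between such conditions). Bigi, Pappalardo and Passacantando [5] formulated both conditions through Clarke derivatives and proved the convergence of two descent methods for locally Lipschitz data. Each iteration solves at least one nonsmooth convex program. They single this out as the main cost and propose inexact evaluations as a possible remedy.

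We ask how much any such remedy can achieve. Minimizing an $L$-Lipschitz convex function to accuracy $\varepsilon$ over a set of diameter $D$ takes order $(LD/\varepsilon)^2$ subgradients in high dimension [6]. In the smooth case, the whole equilibrium problem costs no more, up to logarithms (Theorem 6.1). Our main result (Theorem 5.1) is that the problems of [5] require order $(LD/\varepsilon)^3$ evaluations in a polynomially large dimension. It applies to every method, randomized or not, that uses values and generalized gradients at feasible points. Hence, the worst-case cost is at least that of order $LD/\varepsilon$ separate convex minimizations.

To our knowledge, the best lower bound previously available for this class is the quadratic one inherited from [6]. Lower bounds for nonconvex-concave minimax problems have recently been obtained in [7,8]. They concern stationary points of smooth functions without monotonicity, so they do not apply here.

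The proof borrows the chain functions of [6] and the argument that hides a chain from a randomized method [9,10]. Inner chains have also been placed between the links of an outer chain in minimax lower bounds [11]. The difficulty here is to do this while preserving monotonicity. We let the inner chains spoil monotonicity by a bounded amount, and then repair it through a convex hull whose only kinks lie on the diagonal.

Section 2 fixes the setting. Section 3 studies the convex hull, Section 4 builds the chain, and Section 5 combines them into the lower bound. Section 6 gives the two upper bounds.

## 2 Equilibria, Gap Functions and Oracles

Let $C\subseteq\mathbb R^N$ be compact and convex, with diameter at most $D$. Let $f:\mathbb R^N\times\mathbb R^N\to\mathbb R$ be such that $f(x,\cdot)$ is convex and $f(x,x)=0$ for any $x$. The problem is
$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0\quad\forall\,y\in C. \tag{EP}$$
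Its gap function is $\varphi(x):=\max\{-f(x,y):y\in C\}$, and $x\in C$ is an *$\varepsilon$-solution* if $\varphi(x)\le\varepsilon$.

Norms are Euclidean, and $t_\pm:=\max\{\pm t,0\}$ acts componentwise on vectors. The symbols $f_x^\circ$ and $\partial_xf$ denote Clarke's directional derivative and generalized gradient in the first argument [12]. The symbols $f'_y$ and $\partial_yf$ denote their convex counterparts in the second.

**Assumption (L)** $f$ is $L$-Lipschitz on an open convex set containing $C\times C$.

**Assumption (A2)** The map $(x,y)\mapsto\partial_x(-f)(x,y)$ has a closed graph over $C\times C$.

The first assumption implies (A1) of [5], and the second is taken from there, as is the next definition.

**Definition 2.1** $f$ is *generalized c-monotone* on $C$ if
$$f(x,y)\ge f_x^\circ((x,y);x-y)\qquad\forall\,x,y\in C. \tag{1}$$
It is *strictly generalized $\nabla$-monotone* on $C$ if
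$$f_x^\circ((x,y);x-y)+f_y'((x,y);x-y)<0\qquad\forall\,x,y\in C,\ x\ne y. \tag{2}$$

A *first-order oracle* receives $(x,y)\in C\times C$ and returns $f(x,y)$, one element of $\partial_xf(x,y)$ and one element of $\partial_yf(x,y)$. A *method* knows $C,L,D,\varepsilon$, calls the oracle adaptively and outputs a point of $C$. It may use randomness and unlimited computation, but it has no control over which elements the oracle selects.

Wherever a bifunction $g$ is differentiable in $x$, set
$$Eg(x,y):=g(x,y)+\langle\nabla_xg(x,y),y-x\rangle.$$
For smooth data, (1) reads $Ef\ge0$. The operator $E$ is linear, leaves functions of $y$ alone unchanged, and evaluates affine functions of $x$ at $y$. It also commutes with applying the same linear map to both arguments.

## 3 Convex Hulls and Monotonicity

A smooth bifunction $H$ with $EH>0$ is positive on the diagonal, so it does not fit (EP). This can be corrected by taking the convex hull of the epigraph of $H(x,\cdot)$ and the point $(x,0)$.

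**Proposition 3.1** *Let $O\supseteq C$ be open and convex. Suppose $H:O\times\mathbb R^N\to\mathbb R$ is $C^2$, $\nabla^2_{yy}H\succeq\nu I$ for some $\nu>0$, and $EH>0$. Set*
$$f(x,y):=\inf_{t\ge1}\ H(x,x+t(y-x))/t\qquad (x\in O), \tag{3}$$
*and $f(x,\cdot):=0$ for $x\notin O$. Then the following statements hold:*

*a) $f(x,\cdot)$ is convex, $f(x,x)=0$, and $f\le H$ on $O\times\mathbb R^N$.*

*b) $f$ is locally Lipschitz on $O\times\mathbb R^N$ and $C^1$ there off the diagonal. If $y\neq x$, then (3) has a unique minimizer $t$, and $z:=x+t(y-x)$ satisfies*
$$\nabla_yf(x,y)=\nabla_yH(x,z),\qquad \nabla_xf(x,y)=\tfrac1t\nabla_xH(x,z)-\big(1-\tfrac1t\big)\nabla_yH(x,z), \tag{4}$$
$$\|z-x\|\le\max\big\{\|y-x\|,\sqrt{2H(x,x)/\nu}\big\}. \tag{5}$$

*c) $f$ satisfies (1), (2) and (A2).*

*Proof* Notice that $H(x,x)=EH(x,x)>0$. Given a unit vector $d$, let $\chi(r):=H(x,x+rd)$. The function $r\chi'(r)-\chi(r)$ equals $-H(x,x)$ at $0$, and its derivative is $r\chi''(r)\ge\nu r$ for $r\ge0$. Hence, it has a unique positive zero $r(x,d)\le\sqrt{2H(x,x)/\nu}$. This zero is continuous in $(x,d)$ by the implicit function theorem. The ratio $\chi(r)/r$ strictly decreases before it and strictly increases after it. Thus, for $y\ne x$ the unique minimizer in (3) is
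$$t=\max\{1,\ r(x,d)/\|y-x\|\},\qquad d=(y-x)/\|y-x\|. \tag{6}$$

a) The function $(\lambda,y)\mapsto\lambda H(x,x+(y-x)/\lambda)$ is jointly convex, and $f(x,\cdot)$ is its infimum over $\lambda\in\,]0,1]$. The other two claims follow by letting $t\to\infty$ and by taking $t=1$.

b) Formula (6) gives (5), while Danskin's theorem gives continuous differentiability and (4). Near the diagonal, $f(x,y)=\|y-x\|H(x,z)/r(x,d)$, so $f$ is continuous. The gradients (4) remain bounded near the diagonal, hence $f$ is locally Lipschitz.

c) Let $y\ne x$. Either $t=1$ or $\langle\nabla_yH(x,z),z-x\rangle=H(x,z)$. In both cases, (4) yields
$$Ef(x,y)=EH(x,z)/t^2>0.$$
This proves (1), which is trivial on the diagonal. Convexity gives $\langle\nabla_yf(x,y),y-x\rangle\ge f(x,y)$. Therefore,
$$\langle\nabla_xf(x,y)+\nabla_yf(x,y),y-x\rangle\ge Ef(x,y)>0,$$
which is (2).

Assumption (A2) needs to be checked only at the diagonal. Set
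$$\xi(x,d):=\nabla_yH(x,x+r(x,d)d).$$
Suppose $(x^k,y^k)\to(x,x)$ with $y^k\ne x^k$ and $(y^k-x^k)/\|y^k-x^k\|\to d$. Then $t\to\infty$ in (6), so (4) gives
$$\nabla_xf(x^k,y^k)\to-\xi(x,d),\qquad \nabla_yf(x^k,y^k)\to\xi(x,d).$$
By [12, Theorem 2.5.1] and convexity in $y$,
$$\partial_xf(x,x)=-\operatorname{conv}\{\xi(x,d):\|d\|=1\},\qquad \xi(x,d)\in\partial_yf(x,x). \tag{7}$$
The first set contains all the limits of off-diagonal gradients and depends continuously on $x$. Hence, (A2) holds. $\square$

## 4 A Chain of Gates

The construction is modelled on the game in which two players pick an integer and the larger one wins. A mixed strategy is described by its tail probabilities: $u_i$ for the point $x$ and $v_i$ for the point $y$. No strategy beats itself with probability above $1/2$, and this fact will provide monotonicity.

We add gates to the game. To collect most of the mass $p_i$ that $x$ puts on $i$, the point $y$ must raise $n^2$ further coordinates to a level of order $\sqrt{p_i}$. Since the masses sum to about one, the square roots keep both the total size and the total slope of the gates bounded.

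Fix an integer $n\ge1$ and set
$$m=n^2,\quad M=n(m+1),\quad\gamma=\frac1{100\,n},\quad\tau=\frac{10^{-5}}{n^3},\quad\omega=(2m+1)\tau.$$
Notice that $2\tau<\gamma$ and $\omega\sqrt n\le0.001$.

Split the coordinates of $\mathbb R^M$ into $n$ consecutive groups. Each group consists of $m$ *gate coordinates* followed by one *position coordinate*. For $x,y\in\mathbb R^M$, let $u_i$ and $v_i$ be their position coordinates in group $i$, and let $b_{i1},\dots,b_{im}$ be the gate coordinates of $y$ in that group. Put $u_0=v_0=1$, $v_{n+1}=0$ and
$$X:=\{x\in\mathbb R^M:u_i\ge-\tau\ \ \forall\, i\}.$$

For $x\in X$, let $U_i:=\min\{u_0,\dots,u_i\}$ and define the masses
$$p_i:=(U_{i-1}-U_i-\gamma)_+,\qquad q_i:=(U_{i-1}-\max\{U_i,\tau\}+2\tau-\gamma)_+.$$
They satisfy
$$0\le p_i\le q_i\le U_{i-1}-U_i,\qquad\sum_{i=1}^nq_i\le1+\tau. \tag{8}$$
The level of gate $i$ is
$$s_i:=\min_{1\le k\le m}\,[\,b_{ik}-2(m+1-k)\tau\,].$$
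With $\beta(q):=q/\sqrt{q+\gamma}$, the gain in group $i$ is
$$G_i:=\min\{p_i(v_i+2\tau),\,g_i\},\qquad g_i:=\begin{cases}\dfrac{p_is_i}{s_i+\sqrt{p_i+\gamma}}&\text{if }s_i\ge0,\\[2mm] \beta(q_i)\,s_i&\text{if }s_i<0.\end{cases}$$
On $\mathbb R_+$ the function $\beta$ is increasing and concave, with $\beta(0)=0$, $\beta(q)^2\le q$ and $\beta'\le10\sqrt n$.

A penalty keeps $v$ almost nonincreasing and keeps $v$ and $s$ almost nonnegative. For $0\le j<i\le n+1$, let $e_{ji}:=(\max\{v_i,\tau\}-v_j-2\tau)_+$, and set
$$e(v):=\max_{0\le i_0<\dots<i_l\le n+1}\Big(\sum_{k=1}^le_{i_{k-1}i_k}^2\Big)^{1/2},\qquad P:=100\max\big\{\sqrt n\,e(v),\ \|(s+\omega\mathbf 1)_-\|\big\}.$$
Finally, define
$$F(x,y):=\max\Big\{\frac34+P-\sum_{i=1}^nG_i,\ \ 5P-2\Big\}\qquad(x\in X,\ y\in\mathbb R^M). \tag{9}$$

**Proposition 4.1** *The following statements hold:*

*a) $F(x,\cdot)$ is convex. It is $1000\sqrt n$-Lipschitz in $v$ and $500$-Lipschitz in $b$.*

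*b) For any $y$, the function $F(\cdot,y)$ depends only on $u$, is $3\sqrt n$-Lipschitz, and satisfies $EF(x,y)\ge0.1$ for almost every $x\in X$.*

*Proof* a) The level $s_i$ is concave in $b$. The function $g_i$ is nondecreasing and concave in $s_i$, since its slopes at $0$ are $\beta(q_i)$ on the left and $\beta(p_i)\le\beta(q_i)$ on the right. Hence, $G_i$ is concave in $y$. The penalty $P$ is a maximum of norms of vectors with nonnegative convex entries, so it is convex.

The map $b\mapsto s$ is $1$-Lipschitz and $e$ is $2$-Lipschitz. Thus, $P$ is $200\sqrt n$-Lipschitz in $v$ and $100$-Lipschitz in $b$. By (8) and $\beta(q_i)^2\le q_i$, the sum of the gains is $2$-Lipschitz in each of $v$ and $b$. The stated constants follow.

b) Fix $y$. The function $F(\cdot,y)$ is locally Lipschitz and involves only $u$. We use the fact that, almost everywhere, the gradient of a finite maximum or minimum of Lipschitz functions equals the gradient of any active term.

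Since $(v_i+2\tau)_-\le e_{i,n+1}$, the definition of $P$ gives
$$(v_i+2\tau)_-\le e(v)\le\frac{P}{100\sqrt n},\qquad\|s_-\|\le\frac P{100}+0.001. \tag{10}$$
Together with (8) and $G_i\le p_i$, this implies
$$-0.03(P+1)\le\sum_iG_i\le1+\tau.$$
If the second term in (9) is active, then $P\ge0.43$. That term does not depend on $x$, so $EF=5P-2>0.1$. If the first term is active, then $P\le1$, which we assume from now on.

Discarding finitely many hyperplanes, we may suppose that $u_0,\dots,u_n,\tau$ are distinct and that all $p_i,q_i$ are affine near $x$. Call $i\ge1$ a *record* if $u_i<U_{i-1}$, and let $j=j(i)$ be the preceding record, or $0$ if there is none. If $i$ is not a record, then $G_i$ vanishes near $x$.

Whenever $G_i$ vanishes near $x$, put $w_i=\Delta_i=0$. Otherwise, an active term of $G_i$ is a smooth function of a positive mass $a_i\in\{p_i,q_i\}$. Let $w_i$ be its derivative with respect to that mass, and let $\Delta_i:=Ea_i$. Then
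$$EG_i=(G_i-a_iw_i)+w_i\Delta_i.$$
There are three cases.

- The term $p_i(v_i+2\tau)$ is active. Then $w_i=v_i+2\tau\le1$ and $G_i-p_iw_i=0$.
- The term $g_i$ is active and $s_i\ge0$. With $r=s_i/\sqrt{p_i+\gamma}$, we have
$$w_i=\frac r{1+r}-\frac{p_i}{2(p_i+\gamma)}\,\frac r{(1+r)^2}.$$
Hence, $0\le w_i\le g_i/p_i\le\min\{1,v_i+2\tau\}$ and $G_i-p_iw_i\le p_i/8$.
- The term $g_i$ is active and $s_i<0$. Then $w_i=\beta'(q_i)s_i\in[-10\sqrt n\,|s_i|,0]$, and $G_i-q_iw_i\le0$ by the concavity of $\beta$.

In the first two cases, $\Delta_i=v_j-v_i-\gamma$. In the third, $\Delta_i$ equals $v_j-v_i+2\tau-\gamma$ if $u_i>\tau$, and $v_j+\tau-\gamma$ if $u_i<\tau$. Therefore, every record satisfies
$$EG_i\le p_i/8+w_i\Delta_i,\qquad-\Delta_i\le e_{ji}+2\gamma. \tag{11}$$
The records form an increasing sequence, so the vector $(e_{j(i)i})_i$ has norm at most $e(v)\le0.01/\sqrt n$.

Consider first the negative weights. By (10), $\|w_-\|\le0.01+0.11\sqrt n\le0.12\sqrt n$. The Cauchy–Schwarz inequality and (11) give
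$$\sum_{w_i<0}w_i\Delta_i\le0.12\sqrt n\cdot\frac{0.03}{\sqrt n}<0.004. \tag{12}$$

For the positive weights, consider the nonnegative, convex and $1$-Lipschitz function
$$\Psi(t):=\int_{-\infty}^t\min\{1,(r+2\tau)_+\}\,dr.$$
If $w_i>0$, then $w_i\le\Psi'(v_i)$ and $\Delta_i\le v_j-v_i$. Hence,
$$w_i\Delta_i\le\Psi'(v_i)(v_j-v_i)_+\le\Psi(v_j)-\Psi(v_i)+(v_i-v_j)_+.$$
The right-hand side is nonnegative for every record, so it can be summed over all of them. The differences telescope, and $(v_i-v_j)_+\le e_{ji}+2\tau$. Since $\Psi(1)=1/2+2\tau$, we get
$$\sum_{w_i>0}w_i\Delta_i\le\Psi(1)+\sqrt n\,e(v)+2n\tau<0.511. \tag{13}$$
Combining (8) and (11)–(13) yields
$$EF\ge0.75-0.126-0.004-0.511>0.1.$$

Finally, each index occurs at most once as a record and at most once as a predecessor. Thus, $\|\nabla_xF\|\le2\|w\|\le3\sqrt n$ almost everywhere. $\square$

The next result shows that the gap is large until the last coordinate is used, and that $F$ discloses its coordinates one at a time.

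**Proposition 4.2** *The following statements hold:*

*a) If $x\in X$ and $u_n\le\tau$, then there exists $y\in\mathbb R^M_+$ such that $F(x,y)\le-0.14$ and $\|v\|^2/n+\|b\|^2/m\le100$, where $v=(v_1,\dots,v_n)$.*

*b) Let $1\le j\le M$. On the set of the pairs $(x,y)\in X\times\mathbb R^M$ with $|x_k|,|y_k|\le\tau$ for all $k\ge j$, the value of $F$ depends only on the first $j$ coordinates of $x$ and $y$.*

*Proof* a) Take $v_i=1$ and $b_{ik}=9\sqrt{p_i+\gamma}+\omega$. Then $P=0$ and $s_i\ge9\sqrt{p_i+\gamma}$, so that $G_i\ge0.9\,p_i$. Since $U_n\le\tau$, we have $\sum_ip_i\ge0.99-\tau$, and the bound on $F$ follows. Moreover, (8) gives
$$\|v\|^2/n+\|b\|^2/m\le1+\big(9\sqrt{1.01+\tau}+0.001\big)^2<100.$$

b) Suppose coordinate $j$ belongs to group $i$. Then $|u_l|,|v_l|\le\tau$ for all $l\ge i$. For such $l$ we have $e_{hl}=(-v_h-\tau)_+$, which vanishes if $h\ge i$. Thus, $e(v)$ depends only on $v_1,\dots,v_{i-1}$.

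If $l>i$, then $p_l=q_l=0$ and $s_l\ge-\omega$. Hence, group $l$ contributes neither to the gains nor to $P$. This settles the case in which $j$ is the position coordinate of group $i$.

Otherwise, $j$ is the $k$-th gate coordinate of group $i$ for some $k$. The $k$-th term in the definition of $s_i$ is negative, and no later term is smaller. Therefore, $s_i$ is negative and does not depend on the later coordinates. Since $p_i(v_i+2\tau)\ge0$, we get $G_i=\beta(q_i)s_i$. Finally, $q_i=(U_{i-1}+\tau-\gamma)_+$ does not depend on $u_i$. $\square$

## 5 The Lower Bound

We now smooth the chain, hide its coordinates among many others, and apply Proposition 3.1.

**Theorem 5.1** *There exists an absolute constant $c>0$ with the following property. Given $L,D,\varepsilon>0$ with $n:=\lfloor cLD/\varepsilon\rfloor\ge1$, there is a dimension $N=O(n^{15})$ such that, for*
$$C=\{x\in\mathbb R^N_+:\|x\|\le D/2\}$$
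*and any randomized method making at most $n^3$ calls, some bifunction $f$ and some first-order oracle for it satisfy the following statements:*

*a) $f$ meets (L) and (A2), and it is continuously differentiable near any $(x,y)\in C\times C$ with $x\ne y$;*

*b) $f$ is both generalized c-monotone and strictly generalized $\nabla$-monotone on $C$;*

*c) the method outputs an $\varepsilon$-solution of (EP) with probability at most $1/4$.*

*Proof* It is enough to treat $D=2$, $\varepsilon=0.1$ and $L=c_0n$ for some absolute constant $c_0$. The general case follows by passing to $10\varepsilon f(2x/D,2y/D)$ and taking $c=1/(20c_0)$.

*Smoothing.* Let $\bar F$ be the convolution of $F$ with a smooth probability density supported in the ball of radius $\tau/2$ of $\mathbb R^{2M}$. It is smooth wherever $u_i>-\tau/2$ for all $i$. It is convex in $y$ and has the Lipschitz constants of Proposition 4.1, and $|\bar F-F|\le0.01$. The convolution perturbs $y-x$ by at most $\tau$, so Proposition 4.1 b) gives
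$$E\bar F\ge0.1-3\sqrt n\,\tau>0.$$
Let $\pi_j$ set all the coordinates after the $j$-th to zero. By Proposition 4.2 b),
$$\bar F(x,y)=\bar F(\pi_jx,\pi_jy)\quad\text{if }|x_k|,|y_k|<\tau/2\text{ for all }k\ge j. \tag{14}$$

*The bifunctions.* Given an injection $\iota:\{1,\dots,M\}\to\{1,\dots,N\}$, define $T:\mathbb R^N\to\mathbb R^M$ by
$$(Tx)_k:=\begin{cases}10\sqrt n\;x_{\iota(k)}&\text{if $k$ is a position coordinate},\\ 10\,n\;x_{\iota(k)}&\text{if $k$ is a gate coordinate}.\end{cases}$$
Set $O:=\{x:\operatorname{dist}(x,C)<\tau/(20n)\}$ and
$$H(x,y):=\bar F(Tx,Ty)+\|y\|^2/50.$$
Proposition 3.1 applies with $\nu=1/25$. Let $f$ be given by (3).

The Lipschitz constants of $F$ give $\|\nabla H(x,y)\|\le c_1n+\|y\|/25$, where $c_1,c_2,c_3$ denote absolute constants. Since $F(0,0)\le1$, we get $H(x,x)\le c_2n$ on $O$. Hence, for $x,y\in O$, both $r(x,d)$ and the distance $\|z-x\|$ in (5) are at most $\rho:=c_3\sqrt n$. By (4), $f$ is $c_0n$-Lipschitz on $O\times O$. Together with Proposition 3.1, this proves a) and b) for every $\iota$.

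Suppose $x\in C$ and $(Tx)_M\le\tau$. The point provided by Proposition 4.2 a) for $Tx$ has the form $Ty$ with $y\in C$. It satisfies $f(x,y)\le H(x,y)\le-0.14+0.01+0.02$. Therefore,
$$x\in C,\quad(Tx)_M\le\tau\quad\Longrightarrow\quad\varphi(x)>0.1. \tag{15}$$

*The oracle.* Given a query $(x,y)$ with $y\ne x$, let $d=(y-x)/\|y-x\|$. In this case the answer is unique. If $y=x$, let $d$ be the first vector of the canonical basis and return $(0,-\xi(x,d),\xi(x,d))$, which is admissible by (7). In both cases, the answer is determined by the restriction of $H$ to any neighbourhood of the segment
$$\{(x,x+rd):0\le r\le\rho\}. \tag{16}$$

Set $\kappa:=\tau/(20n(1+\rho))$. Call an index $h\in\{1,\dots,N\}$ *large* for the query if $|x_h|\ge\kappa$ or $|d_h|\ge\kappa$. There are at most $B:=2/\kappa^2=O(n^9)$ large indices. If $\iota(k)$ is not large, then $|(T(x+rd))_k|<\tau/2$ for all $r\in[0,\rho]$.

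*Hiding the chain.* Take $N:=M+\lceil4M^2B\rceil=O(n^{15})$ and draw $\iota$ uniformly at random. Consider first a deterministic method. Since $n^3\le M-1$, we may suppose that it makes exactly $M-1$ calls. We regard its output $\hat x$ as an $M$-th query $(\hat x,\hat x)$.

Consider an auxiliary run in which the $j$-th query is answered by the rule above, with $H$ replaced by
$$H_j(x,y):=\bar F(\pi_jTx,\pi_jTy)+\|y\|^2/50.$$
This function also satisfies the assumptions of Proposition 3.1, and it depends only on $\iota(1),\dots,\iota(j)$. Thus, the $j$-th auxiliary query depends only on $\iota(1),\dots,\iota(j-1)$. Given these values, each $\iota(k)$ with $k\ge j$ is uniform over more than $N-M$ indices. By the union bound, the probability that some $\iota(k)$ is large for the $j$-th query, for some $j\le k\le M$, is at most
$$M^2B/(N-M)\le1/4.$$

Suppose this event does not occur. Then (14) shows that $H=H_j$ near the segment (16) of the $j$-th query. By induction on $j$, the true run coincides with the auxiliary one. Moreover, $\iota(M)$ is not large for the output, so (15) gives $\varphi(\hat x)>0.1$.

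For a randomized method, the same bound holds for each value of its random seed. Averaging provides one injection $\iota$ for which c) holds. $\square$

**Remark 5.1** The methods of [5] work with regularized gap functions such as
$$\varphi_\alpha(x):=\max\{-f(x,y)-\alpha\|y-x\|^2/2:y\in C\}.$$
Convexity gives $\varphi_\alpha(x)\ge t\varphi(x)-\alpha t^2D^2/2$ for all $t\in[0,1]$. Hence, $\varphi_\alpha(x)\le\eta<\alpha D^2/2$ implies $\varphi(x)\le D\sqrt{2\alpha\eta}$. In the setting of Theorem 5.1, reaching $\varphi_\alpha\le\eta$ therefore requires $\Omega((L^2/(\alpha\eta))^{3/2})$ calls as $\eta\downarrow0$.

## 6 Algorithms

This section shows that the cubic bound fails for smooth data, and that a dimension-free bound survives for nonsmooth data under (1). Both proofs adapt known techniques. We suppose $LD/\varepsilon\ge2$ throughout and rely on a standard subgradient estimate.

**Lemma 6.1** *Let $A$ be a monotone set-valued map on $C$ whose values are nonempty and bounded in norm by $\Lambda$. Let $\nu>0$ and $\bar w\in\mathbb R^N$. Suppose $z\in C$ and $a\in A(z)$ satisfy $\langle a+\nu(z-\bar w),y-z\rangle\ge0$ for all $y\in C$. Then $S$ evaluations of an element of $A$ provide a point of $C$ within distance $3\Lambda/(\nu\sqrt S)$ of $z$.*

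*Proof* Starting from any $w^0\in C$, take $a^k\in A(w^k)$ and set
$$w^{k+1}:=\arg\min\big\{\langle a^k,y\rangle+\tfrac\nu2\|y-\bar w\|^2+\tfrac{\nu k}2\|y-w^k\|^2:y\in C\big\}.$$
Let $r_k=\|w^k-z\|$ and $\delta_k=\|w^{k+1}-w^k\|$. Adding the optimality conditions of $w^{k+1}$ and $z$ gives
$$\nu r_{k+1}^2+\tfrac{\nu k}2\big(r_{k+1}^2-r_k^2+\delta_k^2\big)\le\langle a^k-a,z-w^{k+1}\rangle.$$
For $k=0$, this yields $r_1\le2\Lambda/\nu$. For $k\ge1$, monotonicity bounds the right-hand side by $2\Lambda\delta_k$, whence
$$(k+1)(k+2)r_{k+1}^2\le k(k+1)r_k^2+8\Lambda^2/\nu^2.$$
Summing gives $r_S^2\le8\Lambda^2/(\nu^2(S+1))$. $\square$

The first method is Allen-Zhu's recursive regularization [13]. Versions for minimax problems and variational inequalities appear in [14–16].

**Theorem 6.1** *Suppose (L) holds, $f$ is continuously differentiable near $C\times C$, and either (1) or (2) holds. Then a deterministic method finds an $\varepsilon$-solution with $O((LD/\varepsilon)^2\log^3(LD/\varepsilon))$ calls.*

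*Proof* Either condition implies $\langle\nabla_xf(x,y)+\nabla_yf(x,y),y-x\rangle\ge0$ on $C\times C$. Let $x,x+d\in C$ and $\lambda\in\,]0,1[$. Then $t\mapsto f(x+td,x+(t+\lambda)d)$ is nondecreasing on $[0,1-\lambda]$, so that
$$f(x,x+\lambda d)\le f(x+(1-\lambda)d,x+d).$$
Dividing by $\lambda\downarrow0$ shows that $A(x):=\nabla_yf(x,x)$ is monotone on $C$.

Set $K=\lceil\log_2(LD/\varepsilon)\rceil$, $\mu_k=2^k\varepsilon/(3D^2)$ and $\delta=\varepsilon/(9KD)$, and choose $x^0\in C$. For $k=0,\dots,K$, let $z^k$ solve the variational inequality on $C$ with the operator
$$A(x)+\sum_{i=0}^k\mu_i(x-x^i).$$
Compute $x^{k+1}\in C$ with $\|x^{k+1}-z^k\|\le\delta/\mu_{k+1}$. By Lemma 6.1, each stage takes $\lceil(6L/\delta)^2\rceil$ calls, which gives the stated total.

Adding the inequalities that define $z^k$ and $z^{k-1}$ gives $\langle z^k-x^k,z^{k-1}-z^k\rangle\ge0$. Hence,
$$\|z^k-z^{k-1}\|\le\|x^k-z^{k-1}\|\le\delta/\mu_k,$$
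and thus $\|z^K-x^i\|\le3\delta/\mu_i$ for $1\le i\le K$. Since $f(z^K,y)\ge\langle A(z^K),y-z^K\rangle$, we obtain
$$\varphi(z^K)\le D(\mu_0D+3K\delta)=2\varepsilon/3.$$
As $\varphi$ is $L$-Lipschitz, $\varphi(x^{K+1})\le2\varepsilon/3+L\delta/\mu_{K+1}\le\varepsilon$. $\square$

The second method moves towards a regularized best response, as in [3,5], but with prescribed step sizes. Its analysis is that of follow-the-regularized-leader [17].

**Theorem 6.2** *Suppose (L) and (1) hold. Then a deterministic method finds an $\varepsilon$-solution with $O((LD/\varepsilon)^6)$ calls.*

*Proof* Given $x,y\in C$, let $\chi(t):=f(x+t(y-x),y)$. By (1), $\chi(t)+(1-t)\chi'(t)\ge0$ almost everywhere. Hence, $\chi(t)/(1-t)$ is nondecreasing, and
$$f(x+t(y-x),y)\ge(1-t)f(x,y)\qquad\forall\,t\in[0,1]. \tag{17}$$

Set $J=\lceil(2LD/\varepsilon)^2\rceil$ and $\alpha=L\sqrt J/D$, and choose $x^0\in C$. For $k\ge0$, let $\hat y^k$ and $\theta_k$ be the minimizer and the minimum over $C$ of
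$$\Theta_k(y):=kf(x^k,y)+\alpha\|y-x^0\|^2/2.$$
Compute $y^k\in C$ with $\|y^k-\hat y^k\|\le L/\alpha$, and set $x^{k+1}:=(kx^k+y^k)/(k+1)$. By Lemma 6.1, step $k$ takes $9k^2$ calls, so $x^J$ is obtained with at most $3J^3$ calls.

Assumption (L) and inequality (17) with $t=1/(k+1)$ give
$$(k+1)f(x^{k+1},y)\ge kf(x^k,y)-L\|y-y^k\|.$$
By strong convexity, any $y\in C$ therefore satisfies
$$\Theta_{k+1}(y)\ge\theta_k+\frac\alpha2\|y-\hat y^k\|^2-L\|y-\hat y^k\|-\frac{L^2}\alpha\ge\theta_k-\frac{3L^2}{2\alpha}.$$
Since $\theta_0=0$, we conclude that
$$\varphi(x^J)\le\frac{\alpha D^2}{2J}+\frac{3L^2}{2\alpha}=\frac{2LD}{\sqrt J}\le\varepsilon.\qquad\square$$

## 7 Conclusions

The generalized monotonicity conditions of [5] preserve the convergence of descent methods, but not the first-order complexity of the smooth case. Up to logarithms, the dimension-free exponent of $LD/\varepsilon$ is $2$ for continuously differentiable data. It is at least $3$ as soon as kinks are allowed on the diagonal. Inexact evaluations, bundle techniques and randomization cannot remove this difference within the oracle model of Section 2.

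The nonsmooth bounds do not match: for generalized c-monotone problems we have only shown that the exponent lies between $3$ and $6$. Moreover, the lower bound requires a dimension that grows with $LD/\varepsilon$. It leaves open whether a number of calls polynomial in $N$ and $\log(LD/\varepsilon)$ is enough.
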